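# Sharp limits to recovery from content collapse on attention networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the attention economy model of Chujyo, Okada, Yamamoto, Lim and Toriumi, a well-mixed market that has lost its high-quality content cannot regain it from a small perturbation. A platform, however, decides which providers appear in whose feed. Here we determine how much this freedom can achieve. We keep the payoffs of the model, assume its discriminability condition, and allow any fixed network of provider and audience communities. Let $\kappa$ be the ratio of the production cost to the largest possible reward. A high-quality equilibrium exists whenever $\kappa<1$, but recovery is governed by two smaller, explicit thresholds $\kappa_1<\kappa_2$. Above $\kappa_2$, a small seed of quality stays small on every network, under every rule in which shares never move against payoffs. Below $\kappa_2$, we construct networks on which the replicator dynamics turn an arbitrarily small seed into a fixed positive share of the market. Below $\kappa_1$, one network achieves recovery under every such rule that also eventually adopts a persistently better strategy. Between the thresholds recovery needs audience inertia: it is impossible if audiences respond instantly.

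**Keywords:** Attention economy · Network contagion · Replicator dynamics

## Introduction

Careful content and selective audiences depend on each other. Chujyo et al. [1] describe this dependence by a two-population evolutionary game in which consumers can attend to only part of what is produced. They find the conditions for a stable equilibrium with high-quality content. They also show that the collapsed state, with no effort and no selectivity, is locally stable for all parameters. Other recent work studies how platforms should allocate attention in different models of content creation [2–4].

The market of [1] is well mixed, so a small group of careful providers is diluted across all feeds. On a structured platform such a group could support a selective audience, which could then reward neighboring providers. This raises the question of how far the best possible structure can improve on the conclusion that collapse is stable.

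Such questions are well understood when incentives are monotone. Morris [5] showed that the contagion threshold of a binary coordination game is at most $1/2$ on every network, and that a line attains this value. Oyama and Takahashi [6] treat larger supermodular games using monotone potentials [7], and Pęski [8] constructs contagion waves for random utilities. For coupled increasing recursions, a potential function likewise decides when a front advances [9]. The attention game falls outside these results for two reasons. High-quality items crowd each other once they fill the attention budget, and consumers stop searching once quality is abundant.

We show that these effects split the usual threshold in two, and we compute both parts. Our upper bounds adapt the counting and potential arguments of [5–7], and our first threshold is an equal-area threshold of the kind found in [9]. The main new step is a construction that passes this threshold and reaches the universal upper bound. It is a growing pulse of quality, in which established providers give up effort and thereby leave attention for new ones.

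## Results

### Attention network model

We use the parameters of [1]. A feed contains $m$ items, of which a consumer views a fraction $\sigma\in(0,1)$. Each item appears in $n$ feeds and earns $r$ per view. High effort costs $c_H>0$, active viewing costs $c_A>0$, and a high-quality item is worth $b=b_H-b_L>0$ more than a low-quality one.

A *network* is a finite nonnegative matrix $(w_{ij})$ with total sum one and positive marginals $p_i=\sum_jw_{ij}$ and $q_j=\sum_iw_{ij}$. The entry $w_{ij}$ is the fraction of feed placements that go from provider community $i$ to audience $j$, and $p_i,q_j$ are the community sizes. Let $x_i$ be the share of high-effort providers in $i$, and $y_j$ the share of active consumers in $j$. The market totals are $X=\sum_ip_ix_i$ and $Y=\sum_jq_jy_j$. Define

$$
\kappa=\frac{c_H}{rn},\qquad
\phi(z)=\min\Big\{\frac{1-\sigma}{1-z},\frac{\sigma}{z}\Big\},\qquad
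g(z)=mb\min\{(1-\sigma)z,\ \sigma(1-z)\}-c_A,
$$

$$
z_j=\frac1{q_j}\sum_iw_{ij}x_i,\qquad F_i=\frac1{p_i}\sum_jw_{ij}\,y_j\,\phi(z_j).
$$

Thus $z_j$ is the quality of feed $j$, and $F_i$ is the extra viewing probability that effort brings. The replicator dynamics are

$$
\dot x_i=rn\,x_i(1-x_i)(F_i-\kappa),\qquad \dot y_j=y_j(1-y_j)\,g(z_j). \tag{1}
$$

On every network, uniform states follow exactly the equations of [1].

**Throughout, we assume**

$$
mb\,\sigma(1-\sigma)>c_A,\qquad \kappa<1. \tag{2}
$$

The first inequality is the discriminability condition of [1]. It makes $g$ positive exactly on $(\alpha,\beta)$, where

$$
0<\alpha=\frac{c_A}{mb(1-\sigma)}<\sigma<\beta=1-\frac{c_A}{mb\sigma}<1 .
$$

The high-quality equilibrium of [1] has $x^*=\min\{\sigma/\kappa,\beta\}$. It is their boundary equilibrium if $\sigma/\kappa<\beta$ and their coexistence equilibrium if $\sigma/\kappa>\beta$.

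We also allow other learning rules. A trajectory is *adaptive* if no share moves against its payoff difference. It is *responsive* if, in addition, effort or activity takes over any community in which its advantage stays bounded away from zero. Formal definitions are in Material and Methods. A *seed* is a set of communities, and its size is the sum of their sizes.

### The sharp threshold for escaping collapse

Let $\Psi(u)=\int_\alpha^u\phi(z)\,dz$ and

$$
\kappa_1=\max_{\sigma\le u\le\beta}\frac{\Psi(u)}{u},\qquad
\kappa_2=(1-\sigma)\Big(1+\ln\frac{1-\alpha}{1-\sigma}\Big). \tag{3}
$$

These satisfy $0<\kappa_1<\kappa_2<1$ (Section A). Table 1 summarizes the resulting regimes.

**Table 1.** Recovery from an arbitrarily small seed, under (2).

| Regime | Condition | Outcome on the best network |
|---|---|---|
| Robust recovery | $\kappa<\kappa_1$ | Occurs along every responsive trajectory |
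| Inertial recovery | $\kappa_1<\kappa<\kappa_2$ | Possible under (1), impossible with instant audiences |
| Lock-in | $\kappa_2<\kappa<1$ | Impossible along every adaptive trajectory |

**Theorem 1.** *If $\kappa>\kappa_2$, every adaptive trajectory on every network satisfies*

$$
\sum_ip_i\sup_{t\ge0}x_i(t)\le B:=\frac{\kappa X(0)+Y(0)}{\kappa-\kappa_2},
\qquad \sup_{t\ge0}Y(t)\le Y(0)+\frac B\alpha .
$$

The bound does not depend on the network or on the speeds of learning. The next result shows that its threshold cannot be lowered, even for the replicator dynamics alone.

**Theorem 2.** *If $\kappa<\kappa_2$, there is $\rho>0$, depending only on the model parameters, with the following property. For every $\varepsilon\in(0,1/2)$ there are a network with $O(\log(1/\varepsilon))$ communities and a seed of size at most $\varepsilon$ such that, for all sufficiently small $\delta>0$, every solution of (1) with initial shares in $[1-\delta,1-\delta^2]$ on the seed and in $[\delta^2,\delta]$ elsewhere satisfies*

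$$
\liminf_{t\to\infty}X(t)\ge\rho,\qquad \liminf_{t\to\infty}Y(t)\ge\rho .
$$

The construction places providers on a line and lets the main audiences watch windows of that line. A block of high-effort providers, $\sigma$ windows long, travels through communities of slowly increasing size. A window that contains the block has quality about $\sigma$, where the reward for effort is largest.

To keep quality at that level, the last provider of the block must leave whenever a new one joins. A small audience that watches both ends arranges this. The newcomer makes its feed so good that it stops searching. The last provider then loses its support and leaves before this audience resumes searching.

### Recovery under every responsive rule

Say that audiences are *instant* if they play a best response at every $t>0$.

**Theorem 3.** *(a) Let $\kappa<\kappa_1$ and $\theta=\min\{1,\Psi(x^*)/\sigma\}$. For every $\varepsilon>0$ there are a network, a seed of size at most $\varepsilon$, and $\delta>0$ such that every responsive trajectory with initial shares at least $1-\delta$ on the seed and at most $\delta$ elsewhere satisfies*

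$$
\liminf_{t\to\infty}X(t)\ge\theta x^*-\varepsilon .
$$

*(b) Let $\kappa>\kappa_1$. On every network, every adaptive trajectory with instant audiences satisfies $X(t)\le\kappa X(0)/(\kappa-\kappa_1)$ for all $t$.*

The condition $\kappa<\kappa_1$ is equivalent to $\Psi(x^*)>\kappa x^*$, because $x^*$ maximizes $\Psi(u)-\kappa u$ on $[\sigma,\beta]$. In the boundary regime $\kappa x^*=\sigma$, so there $\theta=1$ and part (a) restores the equilibrium level of quality up to $\varepsilon$.

### Determinants of recovery and design implications

Sustaining quality requires only $rn>c_H$. Rebuilding it from an arbitrarily small seed requires $rn\ge c_H/\kappa_2$. Cheap search does not close this gap, since

$$
\kappa_2<(1-\sigma)\big(1-\ln(1-\sigma)\big)\quad\text{for every }c_A>0 .
$$

The right side tends to zero as $\sigma\to1$. At $\sigma=0.9$, every market satisfying (2) with $0.34\le\kappa\le0.9$ lies in the coexistence regime of [1] and is nevertheless locked in.

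Recovery also favors a different attention capacity. The discriminability condition is easiest to meet at $\sigma=1/2$. In contrast, with $m,b,c_A$ fixed,

$$
\frac{d\kappa_2}{d\sigma}=-\ln\frac{1-\alpha}{1-\sigma}-\frac{\alpha}{1-\alpha}<0 .
$$

Within the range allowed by (2), scarcer attention always lowers the reward needed for recovery.

The two non-collapsed examples in Fig. 2 of [1] fall on opposite sides of the thresholds.

- Their boundary example has $\kappa=5/6$ and $\kappa_2\approx0.735$. On every network it obeys $X(t)\le8.5X(0)+10.2Y(0)$.
- Their coexistence example has $\kappa=0.02$, $\kappa_1\approx0.687$ and $\theta=1$. A suitable network takes an arbitrarily small seed to a share of at least $14/15-\varepsilon$.

## Discussion

The local stability of collapse found in [1] holds uniformly over networks when $\kappa>\kappa_2$, and fails to do so when $\kappa<\kappa_2$. Network design can therefore improve on a well-mixed market, but there is always a range of rewards in which quality can be maintained and cannot be rebuilt from a small seed.

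The middle regime shows that faster audiences are not always better. Instant audiences give the providers a potential function, which rules out recovery above $\kappa_1$. With audiences of any finite replicator speed, a network tuned to that speed succeeds up to $\kappa_2$. The pulse is reminiscent of localized activity in neural fields [10], and its stages lengthen geometrically, as near an attracting heteroclinic cycle [11].

The results have several limits. Networks are fixed in time, and both constructions are tuned to the parameters. The share $\rho$ in Theorem 2 may be small, and we do not know whether it can be raised to $x^*$. That proof also uses very small minority shares, so it makes no claim about finite populations or mutation. We do not settle the borderline cases $\kappa=\kappa_2$ of Theorems 1 and 2 and $\kappa=\kappa_1$ of Theorem 3.

## Material and Methods

### Payoffs

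We apply the mean-field payoffs of [1] to each feed. In a feed of quality $z$, an active consumer views a high-quality item with probability $\min\{1,\sigma/z\}$. A low-quality item is viewed with probability $(\sigma-z)/(1-z)$ if $z<\sigma$, and is not viewed otherwise. The difference is $\phi(z)$. A passive consumer views either kind with probability $\sigma$. Hence the advantage of effort is $rn(F_i-\kappa)$, and the advantage of activity is $mb(\min\{z_j,\sigma\}-\sigma z_j)-c_A=g(z_j)$.

Put $\phi_0=\min\{\sigma,1-\sigma\}$. Then $\phi_0\le\phi\le1=\phi(\sigma)$, and $\phi$ has Lipschitz constant at most $1/\phi_0$. It increases with slope at least $\phi_0$ on $[0,\sigma]$ and decreases on $[\sigma,1]$.

### Learning rules

A trajectory consists of locally absolutely continuous functions $x_i$ and measurable functions $y_j$ from $[0,\infty)$ to $[0,1]$. It is *adaptive* if it satisfies (A1) and (A2), and *responsive* if it also satisfies (A3).

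- **(A1)** $\dot x_i\,(F_i-\kappa)\ge0$ almost everywhere.
- **(A2)** $y_j$ is nondecreasing on every interval on which $g(z_j)>0$, and nonincreasing on every interval on which $g(z_j)<0$.
- **(A3)** If $\liminf_{t\to\infty}F_i>\kappa$, then $x_i\to1$. If $\liminf_{t\to\infty}g(z_j)>0$, then $y_j\to1$.

Interior solutions of (1) are responsive. So are solutions of the best-response dynamics, with a separate speed for each community.

Audiences are *instant* if, for $t>0$, $y_j=1$ when $g(z_j)>0$ and $y_j=0$ when $g(z_j)<0$. Replicator providers facing instant audiences obey, in log-odds coordinates, a bounded upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has a global solution from every initial point, and the $y_j$ can be selected measurably [12]. These trajectories are responsive, so Theorem 3(b) shows that the threshold in Theorem 3(a) is sharp.

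---

# Supplementary Materials

## A. Bounds Valid on Every Network

Define $\psi(z)=0$ for $z<\alpha$ and $\psi(z)=\phi(\min\{z,\sigma\})$ for $z\ge\alpha$. This function is nondecreasing, vanishes on $[0,\alpha)$, and equals one on $[\sigma,1]$. Its integral over $[0,1]$ is $\kappa_2$, so $\kappa_2<1$ and

$$
\int_0^u\psi\le\kappa_2u\qquad(0\le u\le1), \tag{4}
$$

strictly for $0<u<1$. Since $\Psi(u)\le\int_0^u\psi$ on $[\sigma,\beta]$, we obtain $0<\kappa_1<\kappa_2$.

### Proof of Theorem 1

Let $\hat x_i(t)=\max_{s\le t}x_i(s)$, and define $\hat z_j,\hat X$ from the $\hat x_i$ as $z_j,X$ are defined from the $x_i$. These functions are nondecreasing and locally absolutely continuous. At almost every time when $\hat x_i$ has positive derivative, so does $x_i$, and (A1) gives $F_i\ge\kappa$. Therefore

$$
\kappa\frac{d\hat X}{dt}\le\sum_ip_iF_i\frac{d\hat x_i}{dt}
=\sum_jq_j\,y_j\,\phi(z_j)\frac{d\hat z_j}{dt}.
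$$

If $\hat z_j(t)<\alpha$, then $g(z_j)<0$ on $[0,t]$, so $y_j(t)\le y_j(0)$ by (A2). Otherwise $\phi(z_j)\le\psi(\hat z_j)$, because $z_j\le\hat z_j$. In both cases $y_j\phi(z_j)\le y_j(0)+\psi(\hat z_j)$. Integrating and using (4),

$$
\kappa\big(\hat X(t)-X(0)\big)\le Y(0)+\sum_jq_j\int_0^{\hat z_j(t)}\psi\le Y(0)+\kappa_2\hat X(t).
$$

Thus $\hat X(t)\le B$. Only audiences with $\hat z_j\ge\alpha$ can have become more active, and their total size is at most $\hat X/\alpha$. This gives the bound on $Y$. ∎

### Proof of Theorem 3(b)

Let $\Phi(u)=\int_0^u\phi\,\mathbf 1_{(\alpha,\beta)}$. It is convex on $[0,\sigma]$, equals $\Psi$ on $[\sigma,\beta]$, and is constant on $[\beta,1]$. Hence $0\le\Phi(u)\le\kappa_1u$.

Put $\Pi=\sum_jq_j\Phi(z_j)-\kappa X$. We have $\dot z_j=0$ almost everywhere on the set where $z_j\in\{\alpha,\beta\}$. For instant audiences it follows that, almost everywhere,

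$$
\dot\Pi=\sum_jq_jy_j\phi(z_j)\dot z_j-\kappa\dot X=\sum_ip_i(F_i-\kappa)\dot x_i\ge0 .
$$

So $(\kappa_1-\kappa)X(t)\ge\Pi(t)\ge\Pi(0)\ge-\kappa X(0)$. ∎

## B. Conventions for the Constructions

Both networks have provider communities $1,\dots,N$, called simply providers, and an additional *filler* provider $0$. An audience is specified by its size $q_j$ and its feed weights $w_{ij}/q_j$. Feed weight that is unassigned, or assigned to an index outside $1,\dots,N$, goes to the filler.

We normalize the total size only at the end, since this does not affect $z_j$ or $F_i$. We write $z(S)$ and $y(S)$ for the feed quality and active share of an audience $S$, and set $h=(\sigma-\alpha)/2$.

## C. The Growing Pulse: Proof of Theorem 2

### C.1 The network

Choose $d>0$ so small that

$$
d<\min\{\alpha,\beta-\sigma\},\qquad 2d<(\beta-d)\phi_0,\qquad \phi(\beta-d)-\phi(\beta)<h\phi_0^2/4 .
$$

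Choose $\eta\in(0,\phi_0)$ with $\kappa(1+3\eta)<\kappa_2$, and set

$$
\eta'=\eta d\phi_0/2,\qquad \tau=\kappa_2+\eta d\,\phi(\beta)+\eta'h\phi_0/2 .
$$

These choices give four strict inequalities:

$$
\begin{aligned}
\kappa_2+\eta(\beta-d)\phi_0&>\tau &&\text{(stay)},\\
\kappa_2+\eta d\,\phi(\beta)+\eta'h\phi_0&>\tau &&\text{(enter)},\\
\kappa_2+\eta d\,\phi(\beta-d)&<\tau &&\text{(wait)},\\
\kappa_2+\eta'&<\tau &&\text{(leave)}.
\end{aligned}
$$

Let $3\mu$ be the smallest of the four gaps.

The remaining constants are chosen in the following order: a large integer $K$, then small positive $\gamma_1$, $\gamma_2\le\gamma_1$ and $\zeta\le\gamma_2/2$, then $N$, and finally $\delta$. Put $\ell=\lceil\sigma K\rceil\ge2$ and $\lambda=1+K^{-2}$. There are three families of audiences.

| Audience | Range | Size | Feed |
|---|---|---|---|
| Window $W_j$ | $1\le j<N+K$ | $\lambda^j$ | $1/K$ on each of $j-K+1,\dots,j$ |
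| Release $R_j$ | $1\le j\le N$ | $\eta\lambda^j$ | $\beta-d+\gamma_1$ on $j$, and $d$ on $j+\ell$ |
| Starter $S_j$ | $1\le j\le N$ | $\eta'\lambda^j$ | $\alpha+\gamma_2$ on $j$, and $h$ on $j+1$ |

For large $K$, these give provider $i\ge1$ a total weight of at most $\lambda^i(\lambda^K+\eta+\eta')\le\lambda^i(1+3\eta)$. We raise its size to $p_i=\lambda^i\tau/\kappa$ by linking the remainder to one *idle* audience. Let $P=\sum_{i\ge1}p_i$, and let $Q$ be the total size of the audiences in the table. The idle audience also has a link of weight $J=2P/\alpha+2Q/\kappa$ to the filler.

Call a community *high* if its share is at least $1-\zeta$, and *low* if its share is at most $\zeta$. Equivalently, its log-odds are at least $Z$ or at most $-Z$, where $Z=\ln((1-\zeta)/\zeta)$.

If the filler and the idle audience are low, then $F_0\le Q/J+\zeta<\kappa$, and the idle feed has quality at most $P/J+\zeta<\alpha$. Both start low, so both stay low forever.

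For $1\le i\le N$ put $G_i=\lambda^{-i}\sum_jw_{ij}y_j\phi(z_j)$. By (1), the log-odds of provider $i$ change at rate $c_H(G_i-\tau)/\tau$, and those of audience $j$ at rate $g(z_j)$.

### C.2 Incentives around a block

Fix $1\le k\le N-\ell+1$ and write $f=k+\ell$. Let

$$
\omega_j^k=\frac1K\,\big|\{j-K+1,\dots,j\}\cap\{k,\dots,f-1\}\big| .
$$

The windows are *aligned with $k$* if $W_j$ is high whenever $\omega_j^k\ge\alpha+2/K$ and low whenever $\omega_j^k\le\alpha-2/K$. A state is in *frame $k$* if the following hold.

- Provider $i$ and $R_i$ are high for $k<i<f$, and low for $i<k$ and for $i>f$.
- $S_j$ is low for $j\ge f$.
- The windows are aligned with $k$.

The frame does not restrict providers $k$ and $f$, their release audiences, or the earlier starters.

**Lemma 1.** *Let $G_i^W$ be the contribution of the window audiences to $G_i$. If $K$ is large and $\zeta\le1/(2K)$, then in frame $k$*

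$$
\begin{aligned}
G_i^W&\ge\kappa_2-\mu &&(k\le i\le f),\\
G_i^W&\le\kappa_2+\mu &&(i\le k\ \text{ or }\ i\ge f),\\
G_i^W&\le\kappa_2-\phi_0+\mu &&(i=f+\ell).
\end{aligned}
$$

*Proof.* Let $\omega(u)=\max\{0,\min\{u,\sigma,1+\sigma-u\}\}$. Both $z(W_j)$ and $\omega_j^k$ equal $\omega((j-k)/K)+O(1/K)$. Only $O(1)$ indices $j$ have this value within $O(1/K)$ of $\alpha$. For all the others, alignment gives

$$
y(W_j)\,\phi(z(W_j))=\psi\big(\omega((j-k)/K)\big)+O(1/K).
$$

Since $\lambda^K=1+O(1/K)$ and $\psi\circ\omega$ has bounded variation,

$$
G_i^W=E\Big(\frac{i-k}K\Big)+O(1/K),\qquad E(s)=\int_s^{s+1}\psi(\omega(u))\,du,
$$

uniformly in $i,k,N$. The function $\psi\circ\omega$ is symmetric and unimodal about $(1+\sigma)/2$. So $E$ is Lipschitz, and symmetric and unimodal about $\sigma/2$. Finally,

$$
E(\sigma)=E(0)=\int_0^1\psi=\kappa_2,\qquad
E(2\sigma)=E(-\sigma)=\int_0^{1-\sigma}\psi\le\kappa_2-\phi_0,
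$$

because $\psi=1$ on $[1-\phi_0,1]$. The three bounds follow. ∎

**Lemma 2.** *Fix a large $K$. There is $c_0\in(0,1)$ such that the following hold in frame $k$, for all $N$ and all sufficiently small $\gamma_1,\gamma_2,\zeta$. Here "pushed" means that the log-odds move at speed at least $2c_0$.*

1. *A provider $i$ with $k\le i\le f$ is pushed up if $R_i$ is high.*
2. *If $f\le N$, provider $f$ is pushed up when provider $k$, $R_k$ and $S_{f-1}$ are high.*
3. *Every provider $i>f$ is pushed down. A provider $i\le k$ is pushed down if $R_i$ is low.*
4. *$R_j$ is pushed down if provider $j$ is low. It is pushed up if provider $j$ is high and provider $j+\ell$ is low. Every $S_j$ with $j>f$ is pushed down.*
5. *Every window audience whose state is prescribed by alignment with $k$, or with $k+1$, is pushed toward that state.*

*Proof.* Apart from the windows and the idle audience, provider $i$ is seen only by $R_i,R_{i-\ell},S_i,S_{i-1}$, where these exist. In each estimate below, Lemma 1 costs an error $\mu$. The factors $\lambda^{-\ell},\lambda^{-1}$ and the terms of order $\gamma_1+\zeta$ together cost less than a further $\mu$. So $|G_i-\tau|\ge\mu$, with the stated sign.

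Item 1 follows from (stay), using $R_i$. In item 2 we have $\beta-d\le z(R_k)\le\beta+2\gamma_1$. Hence $\phi(z(R_k))\ge\phi(\beta)-O(\gamma_1)$, and (enter) applies.

For item 3 with $i>f$, the audiences $R_i,S_i,S_{i-1}$ are low. There are three cases.

- If $i<f+\ell$, then $z(R_{i-\ell})=\beta-d+O(\gamma_1)$, and (wait) applies.
- If $i=f+\ell$, then $R_f$ contributes at most $\eta<\phi_0$, which the last bound of Lemma 1 absorbs.
- If $i>f+\ell$, then $R_{i-\ell}$ is low as well.

For $i\le k$, both release audiences are low and the starters contribute at most $\eta'$, so (leave) applies.

In item 4 the three feed qualities are at most $d+\zeta$, equal to $\beta-d+O(\gamma_1)$, and at most $\zeta$. Each is bounded away from $\alpha$ and $\beta$ on the required side. In item 5, $z(W_j)$ is within $1/K+\zeta\le3/(2K)$ of both $\omega_j^k$ and $\omega_j^{k+1}$, and it is at most $\sigma+3/K<\beta$. ∎

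### C.3 Advancing the block

Start the clock at $T_1=\ln((1-\delta)/\delta)$. For small $\delta$, all initial log-odds have absolute value in $[T_1,3T_1]$, and $c_0T_1\ge2Z$. Let $C_0\ge3$ bound the speed of all log-odds; it can be chosen from the model parameters alone. At time $t$, all log-odds then have absolute value at most $C_0t$.

Put $M=2+C_0/c_0$. If $t'\ge Mt$, then $-C_0t+2c_0(t'-t)\ge c_0t'$. This gives the following rule and its mirror image.

> **Settling rule.** A community pushed up throughout $[t,t']$, with $t'\ge Mt$, has log-odds at least $c_0t'$ at time $t'$. In particular it is high.

Choose $\gamma_1$ and then $\gamma_2$ so small that

$$
\frac{c_0}{4mb\gamma_1}\ge2M^2,\qquad \frac{c_0}{4mb\gamma_2}\ge2M\Lambda,
\qquad\text{where }\ \nu=\frac{mb\sigma\gamma_1}2,\quad \Lambda=2M^2\Big(1+\frac{C_0}\nu\Big). \tag{5}
$$

Call $T\ge T_1$ a *checkpoint for $k$* if, at time $T$:

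- the state is in frame $k$, provider $k$ is high, and provider $f$ and $R_f$ are low;
- the log-odds of $R_k$ are at least $c_0T$;
- the log-odds of $S_{f-1}$ are at least $-Z$, and those of each $S_j$ with $j\ge f$ are at most $-c_0T$.

Take as seed the providers $1,\dots,\ell$, the audiences $R_1,\dots,R_\ell$ and $S_\ell$, and all $W_j$ with $\omega_j^1>\alpha$. Then $T_1$ is a checkpoint for $1$.

**Lemma 3.** *For all sufficiently small $\delta$, a checkpoint $T$ for $k\le N-\ell$ is followed by a checkpoint for $k+1$.*

*Proof.* Let $T'\le\infty$ be the first time after $T$ at which the log-odds of $S_f$ reach $-Z$. By Lemma 2, every other community restricted by frame $k$ is pushed toward its prescribed state while the frame holds. So the frame holds until $T'$.

During this period $z(S_f)\le\alpha+2\gamma_2$, so the log-odds of $S_f$ rise at rate at most $2mb\gamma_2$. They must rise by at least $c_0T-Z\ge c_0T/2$. By (5),

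$$
T'\ge2M\Lambda T. \tag{6}
$$

*Step 1: provider $f$ enters.* Let $U$ be the first time in $[T,T']$ at which the log-odds of $R_k$ equal $Z$, or $U=T'$ if there is none. Until $U$, provider $k$ is pushed up and stays high. Hence $\sigma\le z(R_k)\le\beta+2\gamma_1$, and the log-odds of $R_k$ fall at rate at most $2mb\gamma_1$. By (5) and (6), $U\ge2M^2T$.

Provider $f-1$ is high, so $\alpha+\gamma_2/2\le z(S_{f-1})\le\sigma$. Take $\delta$ so small that $T_1\,g(\alpha+\gamma_2/2)\ge2Z$. Then $S_{f-1}$ is high from $2T$ until $T'$. By Lemma 2(2) and the settling rule, provider $f$ is high on $[2MT,2M^2T]$. By Lemma 2(4) and the settling rule, $R_f$ is high at $2M^2T$. From then until $T'$, provider $f$ and $R_f$ keep each other high.

*Step 2: $R_k$ stops searching.* While providers $k$ and $f$ are both high, $z(R_k)\ge\beta+\gamma_1/2$, so the log-odds of $R_k$ fall at rate at least $\nu$. They are at most $2C_0M^2T$ at time $2M^2T$. Thus $U\le\Lambda T<T'$.

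By the settling rule, provider $k$ has log-odds at least $c_0U$ at time $U$. It therefore stays high until

$$
U_1=U+\frac{c_0U}{2C_0}\le2\Lambda T .
$$

At $U_1$, the log-odds of $R_k$ are at most $Z-\nu c_0T_1/(2C_0)$. For small $\delta$ this is less than $-Z-C_0Z/c_0$.

*Step 3: provider $k$ leaves.* After $U_1$, provider $k$ is pushed down as long as $R_k$ is low. The log-odds of $R_k$ fall whenever provider $k$ is high, by Step 2, and whenever it is low, by Lemma 2(4). The passage of provider $k$ from high to low takes time at most $Z/c_0$, during which $R_k$ gains at most $C_0Z/c_0$. So $R_k$ stays low, and provider $k$ is pushed down, from $U_1$ until $T'$.

*Step 4: the next checkpoint.* Once provider $f$ is high, the log-odds of $S_f$ rise at rate at least $g(\alpha+\gamma_2/2)>0$. So $T'$ is finite. By (6), $T'\ge MU_1$, and provider $k$ is low at $T'$.

Throughout $[T,T']$, the audience $R_{k+1}$ is pushed up, each $S_j$ with $j>f$ is pushed down, and the windows are pushed toward alignment with $k+1$. The settling rule now gives the remaining conditions of a checkpoint for $k+1$ at $T'$. None of the requirements on $\delta$ depends on $k$. ∎

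### C.4 The final state

By induction there is a checkpoint for $k=N-\ell+1$. The index $f=N+1$ now denotes the filler, which is always low. By Lemma 2, frame $k$ persists forever, with provider $k$ and $R_k$ high. In particular, provider $N$ and $R_N$ stay high.

All constants other than $N$ and $\delta$ depend only on the model parameters. The total size of the network is at most $P+Q+J=O(\lambda^N)$. Provider $N$ and $R_N$ each have size at least $\eta\lambda^N$, and the seed has size $O(1)$. After normalization, $X$ and $Y$ are eventually at least some $\rho>0$ independent of $N$, while the seed has size $O(\lambda^{-N})$. There are $4N+K+1$ communities, and $N=O(\log(1/\varepsilon))$ suffices. ∎

## D. The Robust Front: Proof of Theorem 3(a)

Communities may now respond with arbitrary delays. We therefore tune the network so that a provider can take off only after the audiences behind it have become active.

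### D.1 The network

Since $\Psi(x^*)>\kappa x^*$, we can take $u\in(\sigma,x^*)$ close to $x^*$ with $\kappa u<\min\{\Psi(u),\sigma\}$. Choose $\tau_0$ strictly between these two numbers and close to the larger. Define $a\in(\alpha,u)$ by $\int_a^u\phi=\tau_0$. In this section, constants in $O(\cdot)$ depend only on $u$, $\tau_0$ and the model parameters.

Choose $\eta$ small, then $K$ large, then $\gamma$ small, and finally $N\ge K^2$. Put

$$
\Delta=(u-a)/K,\qquad \zeta=2\gamma/\alpha\le1/K,\qquad \delta=\gamma/4 .
$$

For each $1\le j\le N$ there are two audiences.

| Audience | Size | Feed |
|---|---|---|
| Main $V_j$ | $1$ | $a$ on $j$, and $\Delta$ on each of $j+1,\dots,j+K$ |
| Starter $S_j$ | $\eta$ | $\alpha+\gamma$ on $j$, and $h$ on $j+1$ |

Write $G_i=\sum_jw_{ij}y_j\phi(z_j)=p_iF_i$. Suppose provider $i>K$ has share $s$, the providers and tabled audiences with indices $1,\dots,i-1$ have share one, and all other shares vanish. Then $G_i$ equals

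$$
\Gamma(s)=\Delta\sum_{l=0}^{K-1}\phi\big(a+(l+s)\Delta\big)+\eta h\,\phi(\alpha+\gamma+hs).
$$

The first term is $\tau_0+O(1/K)$ and has Lipschitz constant $O(1/K)$ in $s$. The second has slope at least $\eta h^2\phi_0$. With $\tau=\Gamma(0)-\sqrt\gamma$, we therefore have

$$
\Gamma(s)\ge\Gamma(0)+\tfrac12\eta h^2\phi_0\,s,\qquad
\tau_0+\tfrac12\eta h\phi_0\le\tau\le\tau_0+\eta . \tag{7}
$$

Give each provider $i>K$ a *private* audience with index $i$ that sees only this provider, sized so that $p_i=\tau/\kappa$. This is possible because the existing weight is at most $u+\eta<\tau_0/\kappa$. Give the filler a private audience so that

$$
p_0=N\big[(1-u)\phi(u)+2\eta\big]/\kappa .
$$

This is possible because its existing weight is at most $N(1-u+\eta)+K$ and $\phi(u)=\sigma/u>\kappa$.

The seed consists of provider $j$, $V_j$ and $S_j$ for $1\le j\le2K+1$.

### D.2 The induction

For $2K+1\le f\le N$, say that *stage $f$ begins* at time $t_f$ if, at that time:

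- $x_i\ge1-\zeta$ for $1\le i<f$, and $x_f\ge\alpha/2$;
- $y(V_j),y(S_j)\ge1-1/K$ for $j<f$;
- the filler, its private audience, and all providers and audiences with index above $f$ have shares at most $\delta$;
- $x_f\ge1-\zeta$ or $y(S_f)\le\delta$.

Stage $2K+1$ begins at time $0$. Given $t_f$, let $t_{f+1}$ be the first later time at which $x_{f+1}=\alpha/2$. Put $t_{f+1}=\infty$ if there is no such time or if $f=N$.

**Lemma 4.** *From $t_f$ until $t_{f+1}$, providers $1,\dots,f$ and the audiences $V_j,S_j$ with $j<f$ have advantages bounded below by a positive constant. The providers above $f+1$, the audiences with index above $f$, the filler and its private audience have negative advantages.*

*Proof.* Consider an interval starting at $t_f$ and ending no later than $t_{f+1}$, on which the following weaker bounds hold:

$$
x_i\ge1-2\zeta\ \ (1\le i<f),\qquad x_f\ge\alpha/4,\qquad x_i\le2\delta\ \ (i>f+1\text{ or }i=0).
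$$

For $j<f$,

$$
z(V_j)\in[a-2\zeta,\ u+2\delta],\qquad z(S_j)\in[\alpha-2\zeta+h\alpha/4,\ \sigma+2\delta].
$$

Both intervals lie inside $(\alpha,\beta)$. The other listed audiences have feed quality at most $\alpha/2$. By (A2), all listed audiences keep the bounds they had at $t_f$. Moreover, for $j<f$,

$$
z(V_j)=\min\{u,\ a+(f-j)\Delta\}+O(1/K).
$$

We now check the providers.

*Case $i>f+1$.* Among the audiences of $i$, only the $V_j$ with $i-K\le j\le f$ can have shares above $\delta$. Hence $G_i\le\tau_0+O(1/K)<\tau$, by (7).

*Case $i=f$.* We have $G_f\ge\Gamma(x_f)-O(1/K)$. This exceeds $\tau$ by a fixed margin, by (7) and $x_f\ge\alpha/4$.

*Case $K<i<f$.* Put $v=\min\{u,a+(f-i)\Delta\}$. The audiences $V_{i-K},\dots,V_i$ give

$$
G_i\ge a\phi(v)+\int_v^u\phi+(v-a)\phi(u)-O(1/K).
$$

If $\phi(v)\ge\phi(u)$, then $\phi\ge\phi(u)$ on $[v,u]$, and the main term is at least $u\phi(u)=\sigma$. Otherwise $v<\sigma$ and $\phi<\phi(u)$ on $[a,v]$, so the main term is at least $\tau_0+a\phi_0$. For small $\eta$, both values exceed $\tau_0+2\eta\ge\tau+\eta$.

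*Case $1\le i\le K$.* Since $f>2K$, all main audiences of $i$ have quality $u+O(1/K)$. They carry weight at least $a$, and the starters carry at most $\eta$. So $F_i\ge\phi(u)-O(\eta)>\kappa$.

*Case $i=0$.* Each $V_j$ with $j<f-K$ contributes at most $(1-u)\phi(u)+O(1/K)$. At most $K+1$ other main audiences have shares above $\delta$. Therefore

$$
G_0\le N\big[(1-u)\phi(u)+\eta+O(1/K)\big]+K+1+\delta p_0<\kappa p_0 .
$$

By (A1), these providers keep the stronger bounds they had at $t_f$. Since the $x_i$ are continuous, the weaker bounds cannot fail before $t_{f+1}$. ∎

**Lemma 5.** *If $f<N$, then $t_{f+1}$ is finite and stage $f+1$ begins at $t_{f+1}$.*

*Proof.* Let $t^*$ be the first time from $t_f$ on at which $x_f\ge1-\zeta$. If $t^*>t_f$, then $y(S_f)\le\delta$ at $t_f$. Before $t^*$, as long as $x_{f+1}\le2\delta$,

$$
z(S_f)\le(\alpha+\gamma)(1-\zeta)+2\delta<\alpha .
$$

So $y(S_f)\le\delta$, and the first case of Lemma 4 applies also to provider $f+1$. By continuity, $x_{f+1}\le\delta$ until $t^*$. Lemma 4 and (A3) then show that $t^*$ is finite and $t^*<t_{f+1}$.

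From $t^*$ until $t_{f+1}$, providers $1,\dots,f$ have shares at least $1-\zeta$. With $\mathcal A=\{V_{f+1-K},\dots,V_f,S_f\}$, this gives

$$
G_{f+1}=\Gamma(x_{f+1})-\sum_{j\in\mathcal A}w_{f+1,j}\,(1-y_j)\,\phi(z_j)+O(\gamma). \tag{8}
$$

Suppose $t_{f+1}=\infty$. Then $x_f\to1$ by (A3). Every feed in $\mathcal A$ eventually stays in a compact subset of $(\alpha,\beta)$, so all shares in $\mathcal A$ tend to one. By (7) and (8), $\liminf G_{f+1}\ge\Gamma(0)-O(\gamma)>\tau$. Then (A3) gives $x_{f+1}\to1$, a contradiction.

It remains to show that $V_f$ and $S_f$ have shares at least $1-1/K$ at $t_{f+1}$. Let $s_0=3\gamma/h$, and consider the last time before $t_{f+1}$ at which $x_{f+1}=s_0$. This time is later than $t^*$, and afterwards $x_{f+1}$ rises to $2s_0$. By (A1), there is a time $t'$ during this rise with $x_{f+1}\le2s_0$ and $G_{f+1}\ge\tau$.

At $t'$, the sum in (8) is at most $\sqrt\gamma+O(\gamma)$. Each weight in it is at least $\min\{\Delta,\eta h\}$, and $\phi\ge\phi_0$. For small $\gamma$, every share in $\mathcal A$ is therefore at least $1-1/K$ at $t'$. On $[t',t_{f+1}]$,

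$$
z(S_f)\ge\alpha(1-\zeta)+hs_0=\alpha+\gamma,\qquad z(V_f)\ge a(1-\zeta)>\alpha,
$$

and both qualities are below $\beta$. By (A2), these two shares do not decrease. The other conditions for stage $f+1$, including $y(S_{f+1})\le\delta$, follow from Lemma 4. ∎

### D.3 The final state

By induction, stage $N$ begins. Lemma 4 and (A3) then give $x_i\to1$ for $1\le i\le N$. Since each of these providers has size at most $\tau/\kappa$, normalization gives

$$
\liminf_{t\to\infty}X(t)\ge\frac{(1-K/N)\,\tau}{\tau+(1-u)\sigma/u+2\eta}.
$$

Take $u$ close to $x^*$, $\tau_0$ close to $\theta\sigma$, $\eta$ small and $N$ large. The right side is then within $\varepsilon$ of

$$
\frac{\theta x^*}{\theta x^*+1-x^*}\ge\theta x^* .
$$

The normalized seed has size $O(K/N)$, which is at most $\varepsilon$ for large $N$. ∎
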